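# Identifiability of sparse VAR(1) networks with reciprocal edges and correlated noise in a stationary setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a first-order vector autoregression (VAR(1)) can be recovered from its stationary covariance matrix when neither the interaction graph nor the noise is known. The graph has self-loops and a node from which all others can be reached. It may contain arbitrary cycles and reciprocal edges. We prove that, for generic parameters, every model of degree at most $d$ that reproduces the covariance has interaction matrix $\pm\Lambda^k$, where $\Lambda$ is the true one, provided the number $n$ of nodes exceeds an explicit polynomial in $d$. The noise may be correlated along an unknown sparse graph. Thus the sign and the time step are the only ambiguities among sparse models. With independent noise of unknown and unequal variances, only the sign remains, and $n\ge 4(d+3)^4$ suffices. We deduce that a sparse graph of this kind is generically distinguishable from every other graph with self-loops. We also show that no sparse structural equation model or Ornstein–Uhlenbeck process has the same covariance.

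## 1 Introduction

**VAR(1) model.** Let $X_t=\Lambda^TX_{t-1}+\epsilon_t$ be a process in $\mathbb R^n$ whose errors are independent over time and centered, with covariance $\Omega$. The entry $\lambda_{ij}$ is the direct effect of component $i$ on component $j$. The nonzero entries form a directed graph $G$. When $\Lambda$ has spectral radius below one, the stationary covariance is the unique solution of
$$\Sigma=\Lambda^T\Sigma\Lambda+\Omega. \tag{1}$$
All graphs in this paper are *reflexive*: they contain every self-loop.

**Problem statement.** Given $\Sigma$, equation (1) has a large continuous family of solutions $(\Lambda,\Omega)$. We ask for all of its sparse solutions. For Gaussian errors, $\Sigma$ is all the information that the stationary law contains.

**Motivation.** Ecological surveys often visit many sites once each. For this reason Liu [1] asked whether a network of species interactions can be identified from the stationary law alone. Two features of ecosystems make the question hard. Predation, competition and mutualism act in both directions, so reciprocal edges $i\rightleftarrows j$ are the rule. Species that share a habitat also receive correlated shocks, which can be mistaken for interactions.

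**Related work.** Liu [1] takes $\Omega=\omega I_n$ and shows that the zeros of $\Sigma$ encode the *maximal classes* of $G$. That paper separates graphs by these classes and by model dimension, which it computes when there are no reciprocal edges. All connected reciprocal networks have the same single maximal class, so these criteria separate no two of them.

For a known graph, Young, Yeung and Raftery [2] identify $\Lambda$ assuming a particular sparsity pattern, known noise and known diagonal signs. Recke et al. [3] use higher cumulants of non-Gaussian errors. They obtain generic identifiability for a known acyclic graph and local identifiability when cycles are present.

In continuous time, the equation that replaces (1) is linear in the drift. Dettling et al. [4] show that, with known graph and noise, the drift is globally identifiable when there are no reciprocal edges. Améndola et al. [5] classify equivalent acyclic graphs. Garcez Vicente and Salehkaleybar [6] allow certain reciprocal edges, again with known graph and noise. Other results use non-Gaussian noise [7], interventions [8] or spatial structure [9]. These do not apply to (1), which is quadratic in $\Lambda$.

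Three ingredients of our proof have precedents. Recke and Hansen [7] specialize to a spanning polytree to verify a rank condition. Formula (4) below is Opitz's formula for divided differences [10]. The polynomials in Section 5.3 are the numerator and denominator of a finite Blaschke product, the classical all-pass filter.

**Our contribution.**

1. **All sparse solutions.** They are the true process observed every $k$ steps, up to sign, even with unknown correlated noise (Theorem 1).
2. **Recovery with reciprocal edges.** With independent noise, $\Sigma$ determines the graph, the noise variances, and the interaction matrix up to one sign (Theorem 2).
3. **Separation from other models.** The covariance of a generic VAR(1) network has no sparse static or continuous-time explanation (Theorem 3).
4. **Dimension and distinguishability.** For large sparse graphs with one maximal class, we settle the cases left open in Table 1 of [1] (Corollary 1).

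**Outline.** Section 2 states the results. Section 3 describes the covariance of a rooted tree, and Section 4 finds all sparse solutions for that covariance. Section 5 passes from trees to arbitrary graphs. Section 6 discusses ecological networks. Appendix A recalls the algebra used.

## 2 Identifiability of sparse VAR(1) models

### 2.1 Problem settings

Write $[n]=\{1,\dots,n\}$, and let $E_G$ be the number of edges of $G$, loops included. A maximal class is the set of nodes reachable from a strongly connected component that has no incoming edge [1]. So $G$ has a single maximal class exactly when some node reaches all others. We then call $G$ *rooted*. With independent noise, this says that a generic $\Sigma$ has no zero entry.

**Definition 1.** A *pattern* is a reflexive symmetric relation $\sim$ on $[n]$. Put $N(j)=\{i:i\sim j\}$. The *width* of the pattern is $\max_j|N(j)|$. A matrix $M$ is *supported* on the pattern if $M_{ij}=0$ whenever $i\not\sim j$. A matrix has *degree at most $d$* if it is supported on a pattern of width at most $d+1$. The degree of a graph is that of its adjacency matrix.

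A *noise class* $\mathcal W$ is either the space of scalar matrices or the space of all symmetric matrices supported on a given pattern. Diagonal noise is a case of the latter.

The *parameters* are the $\lambda_{ij}$ on the edges of $G$ and the free entries of $\Omega\in\mathcal W$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters.

The model $\mathbf M_G$ is the set of solutions of (1) with $\Lambda$ stable and supported on $G$, and $\Omega\in\mathcal W$ positive definite. Its dimension is that of its Zariski closure. Scalar noise gives the model of [1].

**Definition 2.** A *representation* of $\Sigma$ is a pair of complex matrices $(\Lambda',\Omega')$ with $\Sigma=\Lambda'^T\Sigma\Lambda'+\Omega'$. It has degree at most $d$ if both matrices do.

A representation need not be real, stable or generic.

### 2.2 Unavoidable ambiguities

**Example 1.** Iterating (1) shows that, for every $k\ge0$,
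$$\Lambda'=\pm\Lambda^k,\qquad \Omega'=\sum_{s=0}^{k-1}(\Lambda^s)^T\Omega\Lambda^s \tag{2}$$
is a representation. For $k\geq1$ it is, up to sign, the subsampled process [11]. For $k=0$ it is the trivial pair $(\pm I_n,0)$. If $\Lambda$ and $\Omega$ have bounded degree, so does (2) for each fixed $k$.

### 2.3 Main results

**Theorem 1.** *Let $G$ be rooted, let the matrices of $\mathcal W$ have degree at most $d$, and let $n\ge4(5d+4)^{12}$. For generic parameters, every representation of $\Sigma$ of degree at most $d$ has the form (2), with $0\le k\le d$.*

**Theorem 2.** *Let $G$ be rooted, let the noise be scalar or diagonal, and let $n\ge4(d+3)^4$. For generic parameters, every representation of degree at most $d$ with $\Omega'$ diagonal is $(\pm\Lambda,\Omega)$ or $(\pm I_n,0)$.*

Neither theorem assumes that $G$ is sparse. If $G$ has degree greater than $d$, there is no nontrivial representation of degree at most $d$ of the stated kind. If $G$ has degree at most $d$, then $(\pm\Lambda,\Omega)$ are the nontrivial representations in Theorem 1 with the fewest edges. Indeed, some node is at distance two from a root, so every higher power of $\Lambda$ has strictly larger support.

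**Theorem 3.** *Let $G$ be rooted, let $\mathcal W$ be any noise class, and let $n\ge64(d+1)^4$. For generic parameters and every matrix $M$ of degree at most $d$:*

1. *if $M$ is invertible, then $M^T\Sigma M$ has degree greater than $d$;*
2. *if $M\ne0$, then $M^T\Sigma+\Sigma M$ has degree greater than $d$.*

Part 1 excludes sparse linear structural equation models, even with cycles and sparsely correlated errors. Part 2 excludes sparse Ornstein–Uhlenbeck processes. Taking $M=\Sigma^{-1}$, it also excludes sparse Gaussian graphical models.

**Corollary 1.** *Let $G$ be rooted of degree at most $d$, with $n\ge4(d+3)^4$, and fix scalar or diagonal noise. Let $H\neq G$ be any reflexive graph on $[n]$.*

1. *The dimension of $\mathbf M_G$ is $E_G+1$ for scalar noise and $E_G+n$ for diagonal noise.*
2. *We have $\dim(\mathbf M_G\cap\mathbf M_H)<\max\{\dim\mathbf M_G,\dim\mathbf M_H\}$.*
3. *If $E_H\le E_G$, then a generic $\Sigma\in\mathbf M_G$ does not lie in $\mathbf M_H$.*

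Part 2 is generic identifiability as defined in [1].

## 3 Covariance structure of a rooted tree

We begin with an identity valid for every graph.

**Lemma 1.** *Assume (1). If polynomials $f_\nu,g_\nu$ satisfy $\sum_\nu f_\nu(u)g_\nu(v)=(1-uv)\sum_{a,b}\psi_{ab}u^av^b$, then*
$$\sum_\nu f_\nu(\Lambda)^T\Sigma\, g_\nu(\Lambda)=\sum_{a,b}\psi_{ab}(\Lambda^a)^T\Omega\Lambda^b .$$

*Proof.* Apply the linear map $u^av^b\mapsto(\Lambda^a)^T\Sigma\Lambda^b$ and use (1). ∎

Now take a tree on $[n]$ with root $1$, numbered so that the parent $j^-$ of each $j>1$ is smaller than $j$. Let $\mathrm{An}(j)$ be the set of ancestors of $j$, including $j$.

Let $z_1,\dots,z_n\in\mathbb C$ be algebraically independent over $\mathbb Q$. Define $L$ and $S$ by
$$Le_1=z_1e_1,\qquad Le_j=z_je_j+e_{j^-}\quad(j>1),\qquad S=L^TSL+I_n .$$
Write $\langle v,w\rangle=v^TSw$, and let $v(j)$ be the $j$th entry of $v$. Since $L$ is upper triangular, the leading $j\times j$ block of $S$ has entries in $\mathbb Q(z_1,\dots,z_j)$.

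Let $\phi_a$ be the eigenvector of $L$ for $z_a$ with $\phi_a(a)=1$, and expand vectors as $v=\sum_av^{[a]}\phi_a$. The vector $\phi_a$ is supported on $\mathrm{An}(a)$. The eigenvalue equations give
$$\phi_a(b^-)=\frac{\phi_a(b)}{z_a-z_{b^-}}\quad(1\ne b\in\mathrm{An}(a)),\qquad e_j^{[a]}=\frac{e_{j^-}^{[a]}}{z_a-z_j}\quad(j\ne 1,a). \tag{3}$$
Hence $e_j^{[a]}\neq0$ exactly when $a\in\mathrm{An}(j)$. If $v$ is supported on $[j]$, then $v^{[j]}=v(j)$ and $v^{[a]}=0$ for $a>j$.

Let $f$ be a rational function with no pole at the $z_a$, $a\in\mathrm{An}(j)$. Put $f(L)e_j=\sum_{a\in \mathrm{An}(j)}f(z_a)e_j^{[a]}\phi_a$. By (3), its entry at an ancestor $b$ is the divided difference of $f$ along the tree path $[b,j]$:
$$(f(L)e_j)(b)=\sum_{a\in[b,j]}\frac{f(z_a)}{\prod_{c\in[b,j]\setminus\{a\}}(z_a-z_c)}. \tag{4}$$

**Lemma 2.** *All entries of $S$ are nonzero. There are nonzero $c_{aj}\in\mathbb Q(z_1,\dots,z_{j-1})$, for $a<j$, such that every $v$ supported on $[j-1]$ satisfies*
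$$\langle v,e_j\rangle=\sum_{a<j}\frac{c_{aj}\,v^{[a]}}{1-z_az_j}. \tag{5}$$

*Proof.* For $a<j$ we have $\phi_a(j)=0$, so
$$\langle\phi_a,e_j\rangle=\langle L\phi_a,Le_j\rangle=z_az_j\langle\phi_a,e_j\rangle+z_a\langle\phi_a,e_{j^-}\rangle .$$
This gives (5) with $c_{aj}=z_a\langle\phi_a,e_{j^-}\rangle$.

To see that these rational functions are nonzero, evaluate at real $0<z_1<\dots<z_n<1$. Then $\phi_a\ge0$ by (3). The matrix $S=\sum_s(L^s)^TL^s$ has positive entries, because $L\geq 0$ and the first row of $L^n$ is positive. ∎

**Lemma 3.** *Let $k\ge0$, and let $B,C\subseteq[n]$ be disjoint sets of equal size. Then the matrix $(\langle L^ke_i,e_j\rangle)_{i\in B,j\in C}$ is invertible.*

*Proof.* We use induction on $|B|$, starting from the empty matrix. Put $i=\max B$ and $j=\max C$.

If $i<j$, only column $j$ depends on $z_j$. By (5), the $(i,j)$ entry is the only one with a pole at $z_j=1/z_i$.

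If $i>j$, only row $i$ depends on $z_i$. The vector $L^ke_i-z_i^ke_i$ is polynomial in $z_i$ and supported on $[i-1]$. By (5), the $(i,j)$ entry is the only one with a pole at $z_i=1/z_j$.

In both cases the cofactor of this entry is nonzero by induction and does not involve the variable. So the determinant has a pole and is nonzero. ∎

## 4 Sparse solutions on a rooted tree

This section solves the quadratic equations for $S$, including their solutions at infinity, together with their linearizations.

**Proposition 1.** *Let $\sim$ be a pattern of width at most $\delta$, and let $n\ge4(\delta+1)^4$. Let $Y$ be a complex matrix supported on $\sim$, with columns $y_j$.*

**(Q)** *Let $t_j\in\mathbb C$, with $(t_j,y_j)\ne0$ for every $j$. Suppose that*
$$\langle y_i,y_j\rangle=t_it_j\langle e_i,e_j\rangle\qquad(i\not\sim j).$$
*Then there are $\varepsilon=\pm1$ and $k\ge0$ such that $y_j=\varepsilon t_jL^ke_j$ for all $j$. In particular, no $t_j$ is zero.*

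**(L)** *Let $k\geq0$ be such that $L^k$ is supported on $\sim$. Suppose that*
$$\langle L^ke_i,y_j\rangle+\langle y_i,L^ke_j\rangle=0\qquad(i\not\sim j).$$
*Then $Y=\sum_{s=1}^k\gamma_s(L^{k+s}-L^{k-s})$ for some $\gamma_s\in\mathbb C$.*

The idea is that a few columns of $Y$ contain too few numbers to depend on many of the $z_j$. Their equations with later columns are therefore identities in $z_j$, and we can compare poles.

We prove both parts together. In case (Q), rescale each pair $(t_j,y_j)$ so that $t_j\in\{0,1\}$, and put $\kappa=0$. In case (L), put $t_j=1$ and $\kappa=k$. Define
$$x_j=t_jL^\kappa e_j,\qquad (p_j,q_j)=\begin{cases}(y_j,x_j)&\text{in case (Q)},\\(x_j,-y_j)&\text{in case (L)}.\end{cases}$$
These vectors are supported on $N(j)$, and both hypotheses read
$$\langle p_i,y_j\rangle=\langle q_i,x_j\rangle\qquad(i\not\sim j). \tag{6}$$
Let $\ell(j)$ be the largest index in the support of $x_j$ or $y_j$.

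### 4.1 Most columns are triangular

At most $\delta$ of the $p_j$ vanish. In case (L) none does. In case (Q), any two indices with $y_i=y_j=0$ are related, since $t_it_jS_{ij}\neq0$.

A subspace of dimension $s$ projects injectively onto some $s$ coordinates. Each coordinate lies in at most $\delta$ of the sets $N(j)$. So such a subspace contains $p_j$ for at most $(s+1)\delta$ indices $j$.

As $n>2\delta^2$, there is a least $m$ for which $\{p_j:\ell(j)\le m\}$ has rank at least $2\delta$. By minimality, and because at most $\delta$ indices have $\ell(j)=m$,
$$\#\{j:\ell(j)\le m\}\le2\delta^2+\delta. \tag{7}$$
Choose a set $T$ of $2\delta$ indices with $\ell(i)\le m$ whose vectors $p_i$ are linearly independent. Put
$$P(v)=(\langle p_i,v\rangle)_{i\in T},\qquad Q(v)=(\langle q_i,v\rangle)_{i\in T}.$$

Let $F_j$ be the algebraic closure in $\mathbb C$ of the field generated by $z_1,\dots,z_j$ and the entries of the $y_i$, $i\in T$. The transcendence degree of $F_0$ is at most $2\delta^2$, and that of $F_n$ is at least $n$. Hence $z_j\in F_{j-1}$ for at most $2\delta^2$ indices $j$. Call $j$ *free* if $j>m$ and $z_j\notin F_{j-1}$.

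**Lemma 4.**

1. *The map $P$ is injective on the vectors supported on any given set of at most $2\delta$ free nodes.*
2. *If $N(j)\cap T=\emptyset$ and $\ell(j)$ is free, then $t_j=1$ and $\ell(j)=j$.*
3. *We have $m\le2\delta^3+4\delta^2+\delta$.*

*Proof.* We first show that, for free $l$, the vector $P(e_l)$ is not in the complex span of fewer than $2\delta$ vectors with entries in $F_{l-1}$.

Otherwise some nonzero vector $\eta$ with entries in $F_{l-1}$ annihilates $P(e_l)$. Then $v=\sum_{i\in T}\eta_ip_i$ has entries in $F_{l-1}$ and satisfies $\langle v,e_l\rangle=0$. Since $z_l$ is transcendental over $F_{l-1}$, formula (5) gives $\sum_a c_{al}v^{[a]}/(1-z_au)=0$ identically in $u$. The poles are distinct, so $v=0$. This contradicts the independence of the $p_i$.

For part 1, apply this to the largest index $l$ in the support of a nonzero kernel vector. The vectors $P(e_{l'})$ with $l'<l$ have entries in $F_{l-1}$, so we get a contradiction.

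For part 2, put $l=\ell(j)$, and suppose that $t_j=0$ or $j<l$. Then $y_j(l)\ne0$, and $Q(x_j)$ has entries in $F_{l-1}$. Equation (6) gives $P(y_j)=Q(x_j)$. This puts $P(e_l)$ in the span of at most $\delta$ vectors with entries in $F_{l-1}$, a contradiction.

By part 2, every $j\le m$ falls into one of three groups:

- $\ell(j)\le m$;
- $j$ is related to an element of $T$;
- $\ell(j)>m$ and $\ell(j)$ is not free.

These groups have at most $2\delta^2+\delta$, $2\delta^2$ and $2\delta^3$ members, the first by (7). This proves part 3. ∎

Call $j$ *good* if all nodes of $N(j)$ are free and none lies in $T$. At most $\delta(m+2\delta^2+2\delta)$ nodes are not good. Call a good node *late* if at least $2m+2\delta$ good nodes precede it. By Lemma 4(3),
$$(2\delta+2)m+2\delta^3+3\delta^2+5\delta\le4\delta^4+14\delta^3+13\delta^2+7\delta<n .$$
Therefore
$$\#\{\text{late nodes}\}>\delta m+\delta^2+3\delta. \tag{8}$$
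The root is not free, so $1\notin N(j)$ for every good $j$.

### 4.2 A common rational function

Let $j$ be good, and put $C_j=N(j)\cap[j-1]$. By Lemma 4, $y_j$ is the unique vector supported on $C_j\cup\{j\}$ with $P(y_j)=Q(x_j)$. Its entries therefore lie in $F_{j-1}(z_j)$. Write
$$x_j=z_j^\kappa e_j+h_j(z_j),\qquad y_j=z_j^\kappa\theta_j(z_j)e_j+w_j(z_j).$$
Here $h_j$ is polynomial, $\theta_j$ and $w_j$ are rational, and all three have coefficients in $F_{j-1}$. The vectors $h_j$ and $w_j$ are supported on $C_j$.

**Lemma 5.** *All late nodes $j$ have the same function $\theta_j=\theta$. It equals $\alpha/\beta$ for coprime polynomials of degree less than $m$. There is a set $J$ of more than $\delta m+\delta^2+2\delta$ late nodes such that*
$$\alpha(1/z_a)\,p_i^{[a]}=\beta(1/z_a)\,q_i^{[a]}\qquad(i\in J,\ a\in[n]). \tag{9}$$

*Proof.* For good $j$, let $T_j$ consist of $T$ and the good nodes $i<j$ with $i\not\sim j$. For $i\in T_j$, the vectors $p_i,q_i$ are supported on $[j-1]$ and have entries in $F_{j-1}$. Since $j$ is free, (5) and (6) give an identity in $u$:
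$$u^\kappa\sum_{a<j}\frac{c_{aj}\big(\theta_j(u)p_i^{[a]}-q_i^{[a]}\big)}{1-z_au}=\langle q_i,h_j(u)\rangle-\langle p_i,w_j(u)\rangle\qquad(i\in T_j). \tag{10}$$

*Degree.* There are at most $2\delta-2$ vectors $P(e_l),Q(e_l)$ with $l\in C_j$. Choose $\eta\ne0$ annihilating them, and sum (10) over $i\in T$ with weights $\eta_i$. The right side vanishes, and only terms with $a\le m$ occur on the left. The coefficient of $\theta_j$ is nonzero, because $\sum_i\eta_ip_i\ne0$. Clearing denominators gives $\theta_j=\alpha_j/\beta_j$ with $\alpha_j,\beta_j$ coprime of degree less than $m$.

*Poles.* Fix $a<j$ and multiply (10) by $\beta_j(u)(1-z_au)$. The left side becomes regular at $u=1/z_a$, and the term in $h_j$ vanishes there. The equations with $i\in T$ and Lemma 4(1) show that $\beta_j(u)(1-z_au)w_j(u)$ is regular there too. Evaluating at this point and dividing by $z_a^{-\kappa}c_{aj}$, we obtain a vector $w_{ja}$ supported on $C_j$ with
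$$\alpha_j(1/z_a)p_i^{[a]}-\beta_j(1/z_a)q_i^{[a]}=\langle p_i,w_{ja}\rangle\qquad(i\in T_j). \tag{11}$$
If $a>m$, the left side vanishes for all $i\in T$, so $w_{ja}=0$.

*Comparison.* Let $j,j'$ be late. At least $2m$ good nodes $i$ lie in $T_j\cap T_{j'}$. For each of them take $a=i>m$ in (11). One of $p_i^{[i]},q_i^{[i]}$ equals $z_i^\kappa\ne0$, so $\alpha_j\beta_{j'}-\alpha_{j'}\beta_j$ vanishes at $1/z_i$. This polynomial has degree less than $2m$, so it is zero. Thus $\theta_j=\theta_{j'}$, and we use the same $\alpha,\beta$ for all late nodes.

Finally, let $j$ be the last late node. By (8), there is a late $j'$ with $N(j)\cap N(j')=\emptyset$. For $a\le m$, equation (11) gives $P(w_{ja})=P(w_{j'a})$. By Lemma 4(1) the two vectors are equal. Their supports are disjoint, so both vanish.

Hence $w_{ja}=0$ for all $a<j$. Let $J$ be the set of late nodes not related to $j$. Then (9) follows from (11) for $a<j$, and both of its sides vanish for $a\ge j$. The size of $J$ follows from (8). ∎

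### 4.3 Determination of all columns

**Lemma 6.** *The function $f(u)=u^\kappa\theta(u)$ is a polynomial, and $y_i=f(L)e_i$ for all $i\in J$. In case (Q), $f=\varepsilon u^k$ for some $\varepsilon=\pm1$ and $k\ge0$. In case (L), $f=\sum_{s=1}^k\gamma_s(u^{k+s}-u^{k-s})$.*

*Proof.* In case (Q), equation (9) with $a=i$ shows that $\theta\ne0$, and we put $\vartheta(u)=1/\theta(1/u)$. In case (L), put $\vartheta(u)=-\theta(1/u)$.

Call $a$ *singular* if $z_a$ is a pole of $\vartheta$. There are fewer than $m$ singular nodes. For $i\in J$, equation (9) says that
$$y_i^{[a]}=\vartheta(z_a)x_i^{[a]}\ \text{ if $a$ is not singular},\qquad x_i^{[a]}=0\ \text{ if $a$ is singular}. \tag{12}$$
In particular, no ancestor of $i$ is singular.

Since $|J|>\delta m$, we can choose $i\in J$ with no singular node in $N(i)$. Suppose that $y_i^{[a]}\ne0$ for some $a\notin\mathrm{An}(i)$, and take the largest such $a$. By (12), $a$ is singular. Its proper descendants are larger and are not ancestors of $i$, so $y_i(a)=y_i^{[a]}\ne0$. Then $a\in N(i)$, a contradiction.

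Taking $a=i$ in (12) gives $\theta(z_i)=\vartheta(z_i)$. Both functions have coefficients in $F_{i-1}$ and $i$ is free, so $\theta=\vartheta$. It follows that $y_i=f(L)e_i$.

Now $y_i(1)=0$, so by (4) the divided difference of $f$ along $[1,i]$ vanishes. Equivalently, $f(z_i)=g(z_i)$, where $g\in F_{i-1}[u]$ is the Lagrange interpolant of $f$ at the points $z_a$ of the proper ancestors of $i$. Since $i$ is free, $f=g$ is a polynomial.

In case (Q), the identity $\theta=\vartheta$ reads $f(u)f(1/u)=1$. So $f$ has no nonzero root, and $f=\pm u^k$. In case (L), $\theta$ is a Laurent polynomial with exponents at least $-k$, and $\theta(1/u)=-\theta(u)$. This gives the stated form.

In both cases no node is singular, so (12) gives $y_i=f(L)e_i$ for every $i\in J$. ∎

*Proof of Proposition 1.* It remains to show that $y_j=t_jf(L)e_j$ for every $j$. Let $s=\deg f$, with $s=0$ if $f=0$. Let $\mathrm{An}_s(j)$ be the set of ancestors of $j$ within distance $s$.

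Let $i\in J$. If $f\neq0$, the entries (4) of $y_i$ on $\mathrm{An}_s(i)$ are polynomials in $z_i$ over $F_{i-1}$ with the same leading coefficient as $f$. They are therefore nonzero. So $\mathrm{An}_s(i)\subseteq N(i)$, which also holds when $f=0$. Since $1\notin N(i)$, this set has exactly $s+1$ elements, and $s+1\le\delta$.

Fix any $j$ and put $\hat y_j=t_jf(L)e_j$. At most $\delta^2$ nodes $i$ have $N(i)\cap\mathrm{An}_s(j)\ne\emptyset$, so at least $2\delta$ nodes $i\in J$ have $N(i)\cap\mathrm{An}_s(j)=\emptyset$.

Consider the polynomial $f(u)f(v)-1$ in case (Q), and $u^kf(v)+f(u)v^k$ in case (L). By Lemma 6, it is divisible by $1-uv$ and has degree at most $s$ in each variable. By Lemma 1, $\langle p_i,\hat y_j\rangle-\langle q_i,x_j\rangle$ is a linear combination of the numbers $(L^ae_i)^T(L^be_j)$ with $a,b<s$. These vanish for the chosen $i$, since $\mathrm{An}_s(i)\cap\mathrm{An}_s(j)=\emptyset$.

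Comparing with (6), we get $\langle p_i,y_j-\hat y_j\rangle=0$ for at least $2\delta$ nodes $i$, where $p_i=\pm L^ke_i$. The vector $y_j-\hat y_j$ is supported on $N(j)\cup\mathrm{An}_s(j)$. This set has at most $2\delta$ elements and contains none of these $i$. Lemma 3 gives $y_j=\hat y_j$. ∎

## 5 Identifiability results

By Appendix A, it suffices to prove Theorems 1–3 when the parameters are complex numbers algebraically independent over $\mathbb Q$. We assume this in Sections 5.1–5.3. We take limits by means of *places*, which are recalled in the same appendix.

### 5.1 Degeneration to a spanning tree

Choose a root of $G$ and a spanning tree of shortest directed paths from it. Number the nodes as in Section 3, and put $z_j=\lambda_{jj}$.

A *tree degeneration* is a place $x\mapsto\bar x$ under which $\bar\Lambda=L$ and $\bar\Omega=I_n$. One exists because the parameters are algebraically independent. As $I_{n^2}-L\otimes L$ is invertible, $\Sigma$ is finite under such a place, and $\bar\Sigma=S$.

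**Lemma 7.** *Let $(\Lambda',\Omega')$ be a representation supported on a pattern of width at most $\delta$, where $n\ge4(\delta+1)^4$. Under any tree degeneration, $\Lambda'$ and $\Omega'$ are finite, and $\bar\Lambda'=\pm L^k$ for some $k\ge0$.*

*Proof.* Rescale each vector $(1,\Lambda'e_j)$ to a finite vector $(t_j,y_j)$ with nonzero limit. For $i\not\sim j$ we have $y_i^T\Sigma y_j=t_it_j\Sigma_{ij}$. Proposition 1(Q) applies to the limits. It gives $\bar t_j\neq0$ and $\bar y_j=\varepsilon\bar t_jL^ke_j$. Hence $\Lambda'e_j=y_j/t_j$ is finite with the stated limit, and $\Omega'=\Sigma-\Lambda'^T\Sigma\Lambda'$ is finite. ∎

*Proof of Theorem 3.* Two matrices of degree at most $d$ are supported on a common pattern of width at most $2d+1$.

If part 1 fails, rescale each column of $M$ to have a finite nonzero limit. The limits satisfy (Q) with all $t_j=0$, which Proposition 1 forbids.

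If part 2 fails, rescale $M$ to have a finite nonzero limit. That limit satisfies (L) with $k=0$, so it is zero, a contradiction. ∎

We prove each of Theorems 1 and 2 by induction on $E_G$, with $n$, $d$ and $\mathcal W$ fixed. The induction hypothesis is used only in the next lemma.

**Lemma 8.** *Let $(\Lambda',\Omega')$ be as in Theorem 1 or 2, and assume that theorem for rooted graphs with fewer edges than $G$. After replacing $\Lambda'$ by $-\Lambda'$ if necessary, there are a tree degeneration, an integer $0\le k\le d$, and a graph $G^\circ$ obtained from $G$ by deleting at most one edge, such that:*

1. *$\bar\Lambda'=L^k$;*
2. *$\lambda'_{ij}\ne0$ whenever $G^\circ$ has a path of length at most $k$ from $i$ to $j$.*

*Proof.* If $G$ consists of the tree and the loops, take $G^\circ=G$ and apply Lemma 7.

Otherwise, let $G^\circ$ be $G$ without one of its other edges. Let $\pi$ be a place that sends the weight of this edge to zero and fixes the remaining parameters. Following $\pi$ by a tree degeneration for $G^\circ$ gives one for $G$. By Lemma 7 we may assume that $\bar\Lambda'=L^k$.

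The representation is finite under the composite place, hence under $\pi$. Its image under $\pi$ is a representation of the same kind for the covariance of $G^\circ$. By induction, $\pi(\Lambda')$ is a signed power of $\pi(\Lambda)$. Comparing limits gives $\pi(\Lambda')=\pi(\Lambda)^k$. Since $G^\circ$ is reflexive with algebraically independent weights, this proves part 2.

Finally, $L^k$ has degree at most $d$, so some node has depth greater than $k$ in the tree: otherwise the first row of $L^k$ would have no zero. The column of that node has $k+1$ nonzero entries, so $k\le d$. ∎

### 5.2 Independent noise

*Proof of Theorem 2.* Apply Lemma 8. The matrix $\bar\Omega'=\sum_{s<k}(L^s)^TL^s$ is diagonal. For $k\ge2$, its $(1,2)$ entry is a nonzero polynomial in the $z_j$. Hence $k\le1$.

By Lemma 8(2), $\Lambda'$ and $\Lambda^k$ are supported on a common pattern of width at most $d+2$. Suppose that $\Lambda'\ne\Lambda^k$. Write $\Lambda'-\Lambda^k=\zeta Y$, with $\bar\zeta=0$, $Y$ finite and $\bar Y\neq0$.

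Both $\Lambda'$ and $\Lambda^k$ have diagonal noise, so
$$(\Lambda^k)^T\Sigma Y+Y^T\Sigma\Lambda^k+\zeta Y^T\Sigma Y$$
is diagonal. Its limit $(L^k)^TS\bar Y+\bar Y^TSL^k$ is diagonal as well.

Proposition 1(L) rules out $k=0$. For $k=1$ it gives $\bar Y=\gamma(L^2-I_n)$ with $\gamma\ne0$. Using $L^TSL=S-I_n$, we find
$$L^TS\bar Y+\bar Y^TSL=-\gamma(L+L^T),$$
which is not diagonal. So $\Lambda'=\Lambda^k$ with $k\in\{0,1\}$, and $\Omega'$ is given by (2). ∎

### 5.3 Correlated noise

With correlated noise, the directions in Proposition 1(L) cannot be excluded at first order. We show that they come from rational functions of $\Lambda$, and then that such a function is sparse only if it is a power.

*Proof of Theorem 1.* Apply Lemma 8.

**Step 1: a common pattern.** Let $N'(j)$ be the neighborhoods in a pattern of width at most $d+1$ that supports $\Lambda'$. Let $a\to b$ be the deleted edge, if there is one.

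Consider a path of length at most $k$ in $G$ from $i$ to $j$. By Lemma 8(2), either $i\in N'(j)$, or the path uses $a\to b$ and $(i,j)\in N'(a)\times N'(b)$. Hence $\Lambda'$, $\Omega'$, $\Omega$ and $\Lambda^0,\dots,\Lambda^k$ are supported on a common pattern of width at most
$$1+3d+2(d+1)=5d+3 .$$
Let $\approx$ be the threefold composition of this relation with itself. It has width at most $(5d+3)^3$, so Proposition 1 applies to it.

**Step 2: fitting a rational function.** For $r_1,\dots,r_k\in\mathbb C$, put
$$\rho(u)=1+\sum_{s=1}^kr_su^s,\qquad\rho^*(u)=u^k\rho(1/u),\qquad R=\rho(\Lambda),\qquad R_*=\rho^*(\Lambda),$$
and
$$Z=\Lambda'R-R_*=\Lambda'-\Lambda^k+\sum_{s=1}^kr_s(\Lambda'\Lambda^s-\Lambda^{k-s}).$$
The equations $Z_{11}=\dots=Z_{kk}=0$ are linear in the $r_s$. Their constant terms have limit zero, and their coefficient matrix has limit
$$\big(z_j^{k+s}-z_j^{k-s}\big)_{j,s=1}^k. \tag{13}$$
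This matrix is invertible, because the polynomials $u^{k+s}-u^{k-s}$ are linearly independent and the $z_j$ are algebraically independent. So the equations have a finite solution with all $\bar r_s=0$. Fix it. Then $\bar R_*=L^k$ and $\bar Z=0$.

**Step 3: the fit is exact.** Substituting $\Lambda'R=R_*+Z$ into the equation of the representation gives
$$R_*^T\Sigma Z+Z^T\Sigma R_*+Z^T\Sigma Z=\big(R^T\Sigma R-R_*^T\Sigma R_*\big)-R^T\Omega'R. \tag{14}$$
The polynomial $\rho(u)\rho(v)-\rho^*(u)\rho^*(v)$ is divisible by $1-uv$. By Lemma 1, the bracket in (14) is a linear combination of the matrices $(\Lambda^s)^T\Omega\Lambda^{s'}$ with $s,s'<k$. Thus $Z$ and the right side of (14) are supported on $\approx$.

Suppose that $Z\ne0$. Write $Z=\zeta Y$, with $\bar\zeta=0$, $Y$ finite and $\bar Y\ne0$. Divide (14) by $\zeta$ and take limits in the entries outside $\approx$. Proposition 1(L) gives $\bar Y=\sum_s\gamma_s(L^{k+s}-L^{k-s})$.

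The first $k$ diagonal entries of $\bar Y$ vanish. Since (13) is invertible, all $\gamma_s$ vanish, a contradiction. Hence
$$\Lambda'\rho(\Lambda)=\rho^*(\Lambda). \tag{15}$$

**Step 4: the denominator is trivial.** Suppose that some $r_s\ne0$, so that $k\geq1$. Choose an $s$th root of each $r_s$. Let $\tau\neq0$ be one of these roots such that the quotient of each of them by $\tau$ is finite. Then $\bar\tau=0$, the numbers $\xi_s=r_s/\tau^s$ are finite, and one of them equals $1$.

Let $\mathrm{dp}(j)$ be the depth of $j$ in the tree. Put $\Delta=\mathrm{diag}(\tau^{\mathrm{dp}(j)})$ and $U=\tau\Delta\Lambda\Delta^{-1}$, so that
$$U_{ij}=\tau^{1+\mathrm{dp}(i)-\mathrm{dp}(j)}\lambda_{ij}.$$
The tree consists of shortest paths, so the exponent is nonnegative on every edge of $G$. It is zero on tree edges and one on loops, while $\bar\lambda_{ij}=0$ on all other edges. Hence $\bar U=A$, the nilpotent adjacency matrix of the tree without loops.

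By (15),
$$\tau^k\Delta\Lambda'\Delta^{-1}=\Big(U^k+\sum_sr_s\tau^sU^{k-s}\Big)\Big(I_n+\sum_s\xi_sU^s\Big)^{-1}.$$
The right side is finite. Its limit is $\sum_{\nu\ge0}b_\nu A^{k+\nu}$, where
$$\sum_{\nu\geq0} b_\nu u^\nu=\Big(1+\sum_{s=1}^k\bar\xi_su^s\Big)^{-1}.$$
Therefore $\lambda'_{ij}\ne0$ whenever $b_\nu\ne0$ and $i$ is the ancestor of $j$ at distance $k+\nu$.

We have $b_0=1$, and no $k$ consecutive $b_\nu$ vanish. Otherwise their recurrence would make the series a polynomial, whereas it is the reciprocal of a nonconstant polynomial.

Given $j$ of depth at least $k$, take the largest $\nu\le\mathrm{dp}(j)-k$ with $b_\nu\ne0$. The corresponding ancestor $i$ has depth less than $k$, and $\lambda'_{ij}\ne0$.

At most $d+1$ nodes have depth less than $k$, since they all lie in the support of the first row of $L^k$. Each of their rows in $\Lambda'$ has at most $d$ nonzero off-diagonal entries. So $n\le(d+1)^2$, a contradiction.

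Thus $\rho=1$. Equation (15) gives $\Lambda'=\Lambda^k$, and $\Omega'$ is given by (2). ∎

### 5.4 Dimension and distinguishability of the models

*Proof of Corollary 1.* By Theorem 2, a generic fiber of the parametrization of $\mathbf M_G$ consists of the two points $(\pm\Lambda,\Omega)$. So the dimension equals the number of parameters, which proves part 1.

Suppose that $\mathbf M_G$ and $\mathbf M_H$ have the same Zariski closure. No entry of $\Sigma$ vanishes identically on $\mathbf M_G$, by Lemma 2, so the same holds on $\mathbf M_H$. Nodes in different source components would be uncorrelated. Hence $H$ is rooted.

The image of the complex parameters of $G$ with $\Omega\ne0$ is constructible and dense in the common closure, so it contains a dense open subset. A generic covariance of $H$ therefore has a representation supported on $G$ with nonzero diagonal noise. Theorem 2, applied to $H$, gives $H\subseteq G$. Part 1 now applies to both graphs and forces $H=G$, a contradiction.

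The two closures are thus distinct irreducible varieties, which proves part 2. If $E_H\le E_G$, then $\dim\mathbf M_H\le\dim\mathbf M_G$ by part 1, and part 3 follows from part 2. ∎

### 5.5 Summary and limitations

In the table, $G$ is rooted, the parameters are generic, and competing models have degree at most $d$.

| True noise | Competing model | Sufficient size | Nontrivial solutions |
|---|---|---|---|
| Scalar or diagonal | VAR(1), diagonal noise | $n\ge4(d+3)^4$ | only $\pm\Lambda$ |
| Degree at most $d$ | VAR(1), correlated noise | $n\ge4(5d+4)^{12}$ | only $\pm\Lambda^k$ |
| Any class | Structural equations or Ornstein–Uhlenbeck | $n\ge64(d+1)^4$ | none |

The hypotheses cannot simply be removed.

- **Size.** A reciprocal graph in which every node has $d$ neighbors has $n(d+1)$ edge parameters. For $n\le2d$ this exceeds the number of distinct entries of $\Sigma$.
- **A single maximal class.** In a disconnected system, the sign and the power can be chosen separately on each component.
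- **Genericity.** A symmetric $\Lambda$ with $\Omega=I_n$ has precision matrix $I_n-\Lambda^2$, which is sparse when $\Lambda$ is.

We do not know whether a bound on $n$ linear in $d$ suffices. Connected graphs with several maximal classes are not covered.

## 6 Illustrations of ecological networks

The statements below concern the exact covariance. The thresholds on $n$ exceed the size of most recorded food webs, and we make no claim about the number of sites needed for estimation.

### 6.1 Food webs and mutualistic networks

If every interaction acts in both directions, a connected network is rooted. Prescribing the signs of the interactions selects an open set of parameters, so generic statements hold almost everywhere on it.

Under the hypotheses of Corollary 1, the covariance determines $\Lambda$ up to sign among networks of degree at most $d$. Knowing that one species has a positive effect on its own next value fixes the sign. One then recovers both directed strengths for every interacting pair. In particular, one learns whether the pair is mutualistic, competitive or predatory, and which species is the predator.

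### 6.2 Shared environments

Suppose that $G$ and the pattern of correlated shocks both have degree at most $d$. A pair of species may interact, share shocks, or do both. Under the hypotheses of Theorem 1, the nontrivial representations of degree at most $d$ with the fewest interactions are $(\pm\Lambda,\Omega)$. The two sources of association can therefore be told apart without knowing either graph.

### 6.3 Random communities

In the spirit of May [12], include each directed edge between distinct species independently with probability $c_n/n$, where $2\log n\le c_n=o(n^{1/4})$. Add all loops, and draw stable parameters with diagonal noise from any density.

With probability tending to one, the graph is strongly connected [13], and Chernoff's bound shows that its degree is $O(c_n)$. Theorem 2 and Corollary 1 then apply. Up to sign, the true community is the only one with independent noise and no more interactions that has its stationary covariance.

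## Appendix A Algebraic notions

**Places.** A *place* of $\mathbb C$ is a ring homomorphism $x\mapsto\bar x$ from a subring $\mathcal O\subseteq\mathbb C$ to $\mathbb C$ such that every $x\notin\mathcal O$ has $1/x\in\mathcal O$ and $\overline{1/x}=0$. We call the elements of $\mathcal O$ *finite*, and $\bar x$ the *limit* of $x$. We use the following standard facts [14, Chapter 5].

1. Every ring homomorphism from a subring of $\mathbb C$ to $\mathbb C$ extends to a place (Chevalley's extension theorem).
2. A finite element with nonzero limit has a finite inverse. Hence a finite matrix with invertible limit has a finite inverse.
3. Every nonzero vector or matrix can be written as $\zeta Y$, where $\zeta$ is one of its entries, $Y$ is finite and $\bar Y\ne0$.
4. The composite of two places, defined wherever both steps are finite, is a place.

**Generic points.** Fix $G$, $\mathcal W$ and $d$. Consider the complex parameters with $\det(I_{n^2}-\Lambda\otimes\Lambda)\ne0$ at which the conclusion of Theorem 1, 2 or 3 fails. Only finitely many patterns and exponents $k\le d$ occur, so this set is defined by a first-order formula with rational coefficients.

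By quantifier elimination for algebraically closed fields [15, Section 3.2], the set is a finite Boolean combination of zero sets of polynomials over $\mathbb Q$. If it contains no point with algebraically independent coordinates, then it lies in the zero set of a nonzero polynomial over $\mathbb Q$. Its real points then have Lebesgue measure zero.
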